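# On the power of codes implemented by backward classical communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung and Matthews treat a quantum channel code as a bipartite operation which does not signal from the receiver to the sender. Such an operation may nevertheless have an implementation whose only resource is a classical message from the receiver to the sender. We ask how these codes compare with ordinary protocols in which two-way classical communication is free. For every positive integer $j$ and every $\varepsilon>0$, we construct a Pauli channel, of very large dimension, over which such a code sends $j$ qubits perfectly in one use, although the two-way assisted quantum capacity is at most $\varepsilon$. Separable operations distil $j$ ebits from each copy of its Choi state, while the LOCC distillable entanglement is at most $\varepsilon$. We also show that, for any channel, codes implemented with one classical message in each direction attain the same fidelity as all separable codes. Finally, a backward message alone implements a code which sends one qubit perfectly over $d-1$ uses of the $d$-dimensional Werner-Holevo channel.

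## I. Introduction

How much quantum information a noisy channel can carry depends on the other resources available to the sender, Alice, and the receiver, Bob. When they may use local operations and classical communication (LOCC) before, between and after the channel uses, the optimal rate is the *two-way assisted capacity* $Q_2$ [2]. Since the number of rounds is unlimited, upper bounds on $Q_2$ are usually obtained by passing to a larger and simpler class of operations.

Leung and Matthews [1] classify codes in a different way. They combine the encoder and decoder into one bipartite operation, which must be non-signalling from Bob to Alice, and impose constraints on that operation. Near the end of their paper they give an operation which is non-signalling in both directions and can be implemented by a classical message from Bob to Alice, but whose forward implementations all need quantum communication. They use it as a counterexample to a guess about PPT-preserving operations.

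We ask how well operations of this kind perform *as codes*. In the backward implementation, Bob measures the channel output and tells Alice how to prepare the channel input. This is consistent because the averaged input does not depend on what Bob received. The same code also has a causally ordered implementation, using a forward side channel [3]. Because its bipartite operation is LOCC, one might expect its rate to be at most $Q_2$. We find that the rate can be arbitrarily large while $Q_2$ is arbitrarily small.

The question is tied to the difference between LOCC and separable operations. Akibue, Owari, Kato and Murao [4] showed that classical communication without causal order yields exactly the separable operations. Bennett et al. [5] used a tiling to give a separable measurement which is not LOCC, and further separations are reviewed in [6]. Aubrun and Lancien [7] asked whether the gap is bounded for single-copy state discrimination. A capacity bound has the added difficulty that it must cover collective operations on many entangled states.

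The usual converse bounds cannot establish our result. The Rains bound [8] applies to all PPT-preserving distillation protocols, and Lami [9] recently proved that the squashed entanglement does too. Both therefore apply to separable protocols. Our states are private states [10], so the distillable key does not help either. Private states with little distillable entanglement are constructed from data hiding in [10, 11], but the two-way bounds for those examples use the partial transpose and again hold for separable protocols.

The paper is organised as follows. Section II fixes notation, and Section III defines the codes that we study.

In Section IV we show that LOCC codes, separable codes and separable distillation protocols attain the same fidelities. We also give a simple condition under which a single backward message suffices.

In Section V we apply this condition to the Werner-Holevo channels. In dimension three, it shows that the perfect transmission of a qubit over two uses, found in [1] for non-signalling PPT-preserving codes, is attained by a code in our much smaller class.

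Section VI states the main result, and Section VII proves the converse bound that it needs. The proof reduces LOCC measurements on many copies to classical communication protocols. A pseudorandom function and a direct product theorem for those protocols are supplied in the appendices.

## II. Preliminaries

All systems are finite dimensional, logarithms are base two, $h_2$ is the binary entropy, and $[n]=\{1,\dots,n\}$. The standard maximally entangled state is $\phi$, and the Choi state of a channel $\mathcal N$ is $(\mathrm{id}\otimes\mathcal N)\phi$. The *channel fidelity* of a map between systems of equal dimension is the overlap of its Choi state with $\phi$.

An operation is *separable* if it is a sum of products of completely positive maps. LOCC protocols have finitely many rounds and outcomes. Our bounds do not depend on these numbers, so they also hold for limits of such protocols. We write $D_{\rm LOCC}$ and $D_{\rm SEP}$ for distillable entanglement under the two classes. The best fidelity with a $K\times K$ maximally entangled state obtainable from $\sigma$ by a separable operation is $F_{\rm SEP}(\sigma,K)$.

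In a *classical protocol* $\pi$, Alice and Bob receive independent uniform inputs $a$ and $b$ and send messages alternately, using private randomness. We write $z=(a,b)$, and $T=(T_1,T_2,\dots)$ for the transcript. The symbol $\pi$ also denotes their joint law. Each message depends on only one input, so
$$\pi(T|z)=\pi(T)\,\alpha_T(a)\,\beta_T(b),\tag{1}$$
where the *posterior densities* $\alpha_T$ and $\beta_T$ are nonnegative and have mean one. The same factorisation holds for every prefix of $T$. Expectations $\mathbb E_z$ are over uniform $z$.

A family $\mathcal F$ of subsets of $[n]$ *shatters* $J$ if every subset of $J$ equals $S\cap J$ for some $S\in\mathcal F$. The Sauer–Shelah lemma [12] states that if $|\mathcal F|>\sum_{l<m}\binom nl$, then $\mathcal F$ shatters a set of size $m$.

## III. Classes of quantum codes

We use the framework of [1]. A code of size $K$ for a channel $\mathcal N$ from $\mathrm A'$ to $\mathrm B$ is a bipartite operation $\mathcal Z_{\mathrm{A'B'\leftarrow AB}}$ which is non-signalling from Bob to Alice, with $\dim\mathrm A=\dim\mathrm B'=K$. It turns $\mathcal N$ into a channel from $\mathrm A$ to $\mathrm B'$ that depends linearly on $\mathcal Z$. In particular,
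$$\mathcal Z=\sum_m\mathcal E_m\otimes\mathcal D_m\quad\text{turns }\mathcal N\text{ into}\quad\sum_m\mathcal D_m\,\mathcal N\,\mathcal E_m.\tag{2}$$

For a class $\Omega$ of codes, $F^\Omega(\mathcal N,K)$ is the optimal channel fidelity. The capacity $Q^\Omega(\mathcal N)$ is the supremum of rates $R$ for which $F^\Omega(\mathcal N^{\otimes n},\lfloor2^{nR}\rfloor)\to1$. The classes $\mathbf{NS}$ and $\mathbf{PPTp}$ consist of the codes which are non-signalling in both directions and PPT-preserving, respectively.

**Definition 1.** A code is *backward-classical-assisted* ($\mathbf{BCA}$) if its bipartite operation can be implemented by local operations and one classical message from Bob to Alice. It belongs to $\mathbf{LOCC}$ or $\mathbf{SEP}$ if its bipartite operation is LOCC or separable, respectively.

A backward implementation cannot signal from Alice to Bob. Hence
$$\mathbf{BCA}\subseteq\mathbf{NS},\qquad\mathbf{BCA}\subseteq\mathbf{LOCC}\subseteq\mathbf{SEP}\subseteq\mathbf{PPTp}.\tag{3}$$

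These codes should be distinguished from *two-way protocols*, which interleave LOCC with $n$ channel uses in the ordinary causal order. We write $F_2(\mathcal N,n,K)$ for the optimal channel fidelity of a two-way protocol. The associated capacity is $Q_2(\mathcal N)$.

## IV. LOCC codes and distillation protocols

Call a finite family of pairs of completely positive maps $\mathcal E_m:\mathrm A\to\mathrm A'$ and $\mathcal D_m:\mathrm B\to\mathrm B'$ *consistent* if, for some state $\rho$,
$$\sum_m\mathcal E_m(\mathbb 1/K)\otimes\mathcal D_m^\dagger(\mathbb 1)=\rho_{\mathrm A'}\otimes\mathbb 1_{\mathrm B}.\tag{4}$$
The next result is a counterpart, for codes, of the characterisation of separable operations in [4].

**Proposition 2.**

(i) For every consistent family there is a code, implemented by one backward and then one forward classical message, whose fidelity over any $\mathcal N$ equals that of $\sum_m\mathcal D_m\mathcal N\mathcal E_m$. If every $\mathcal E_m$ is trace preserving, the code is in $\mathbf{BCA}$.

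(ii) For every $\mathcal N$ and $K$,
$$F^{\mathbf{LOCC}}(\mathcal N,K)=F^{\mathbf{SEP}}(\mathcal N,K)=\sup_\psi F_{\rm SEP}\big((\mathrm{id}\otimes\mathcal N)\psi,K\big),$$
where $\psi$ ranges over pure states of $\mathrm A'$ and a reference held by Alice.

*Proof.* (i) Discard zero terms and rescale each pair so that $\operatorname{Tr}\mathcal E_m(\mathbb 1/K)=1$. Tracing $\mathrm A'$ out of (4) then shows that $\{\mathcal D_m\}$ is an instrument. Let $\mathcal U_u$ be the $K^2$ conjugations by Weyl operators, and set
$$\mathcal Z=K^{-2}\sum_{m,u}\mathcal E_m\mathcal U_u\otimes\mathcal U_u^{-1}\mathcal D_m.$$
To implement this, Bob applies his instrument and sends $m$. Alice applies the instrument $\{K^{-2}\mathcal E_m\mathcal U_u\}_u$ and sends $u$, and Bob applies $\mathcal U_u^{-1}$. If the $\mathcal E_m$ are trace preserving, Bob can instead choose $u$ uniformly and send it with $m$.

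The average of the $\mathcal U_u$ is completely depolarising, so (4) gives $\operatorname{Tr}_{\mathrm B'}\mathcal Z(X)=\rho\operatorname{Tr}X$. Thus $\mathcal Z$ is a code. By (2), it produces the Weyl twirl of $\sum_m\mathcal D_m\mathcal N\mathcal E_m$, and twirling preserves channel fidelity.

(ii) Write a separable code as in (2). Its non-signalling condition, applied to inputs $\mathbb 1/K\otimes Y$, is (4). Part (i) now gives the first equality.

For the second, note that (4) forces the outputs of $\mathcal E_m$ to lie in the support of $\rho$. On that support, put $|\psi\rangle=(\mathbb 1\otimes\rho^{1/2})\sum_i|ii\rangle$. The substitution $E=\sqrt K\rho^{1/2}C^{\mathrm T}$ between Kraus operators gives a bijection between maps $\mathcal E_m$ and completely positive maps $\mathcal C_m$ from the reference to a $K$-dimensional system. It satisfies
$$(\mathcal C_m\otimes\mathrm{id})\psi=(\mathrm{id}\otimes\mathcal E_m)\phi,\qquad\mathcal E_m(\mathbb 1/K)=\rho^{1/2}\,\mathcal C_m^\dagger(\mathbb 1)^{\mathrm T}\rho^{1/2}.$$
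By the second identity, (4) holds exactly when $\sum_m\mathcal C_m\otimes\mathcal D_m$ is trace preserving. By the first, the two fidelities agree. ∎

## V. Coding over Werner-Holevo channels

The $d$-dimensional Werner-Holevo channel is $\mathcal W(X)=(\mathbb 1\operatorname{Tr}X-X^{\mathrm T})/(d-1)$. For $d=3$ it has no unassisted quantum capacity, yet a code in $\mathbf{NS}\cap\mathbf{PPTp}$ sends a qubit perfectly over two uses [1].

**Proposition 3.** For every $d\ge2$, $F^{\mathbf{BCA}}(\mathcal W^{\otimes(d-1)},2)=1$.

*Proof.* Let $e_1,e_2$ be the projectors onto the first two columns of a unitary drawn from a finite unitary 2-design, and let $P=e_1+e_2$. Define
$$R_0=d(d-1)\,\mathbb E[e_1\otimes\bar e_2],\qquad R_1=d\,\mathbb E[e_1\otimes\bar e_1].$$
Summing over a full basis gives $R_0+R_1=\mathbb 1$, while $\binom d2\mathbb E[P\otimes\bar P]=R_0+(d-1)R_1$. We build a consistent family for $n=d-1$ uses from two kinds of pair.

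For the first kind, choose a position $l$, and choose $e_1,e_2$ independently at every position. Alice encodes isometrically into $P$ at position $l$ and prepares $e_1$ elsewhere. Bob projects onto $\bar P$ at position $l$ and onto $\bar e_2$ elsewhere. On a qubit, $X\mapsto\mathbb 1\operatorname{Tr}X-X^{\mathrm T}$ is a unitary conjugation, which Bob inverts. Hence $\mathcal D_m\mathcal W^{\otimes n}\mathcal E_m$ is a multiple of the identity map. Weight Bob's maps so that these pairs contribute to (4) the operator $d^{-n}$ times
$$\frac1n\sum_l(R_0+nR_1)_l\otimes R_0^{\otimes(n-1)}=R_0^{\otimes n}+\sum_l(R_1)_l\otimes R_0^{\otimes(n-1)}.$$

Each remaining term in the expansion of $(R_0+R_1)^{\otimes n}$ contains a factor $R_1$ and is a positive combination of rank-one product projectors. For each such projector, let Alice discard her input and prepare her factor. Let Bob project onto his factor, with the appropriate weight, and output a fixed state. These pairs contribute zero to (2), because $\operatorname{Tr}\bar e_1\mathcal W(e_1)=0$.

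The whole family satisfies (4) with $\rho=\mathbb 1/d^n$, and all its encoders are trace preserving. Proposition 2 gives a $\mathbf{BCA}$ code. The channel it produces is proportional to the identity, and so equals it. ∎

## VI. Coding over channels with small two-way capacity

Let $t$ be a positive integer, $r=12t$, $V=\mathbb F_2^r$ and $\lambda=2^{3-t}$. Given a function $f:V\to V$ and a pair $z=(a,b)\in V^2$, we write
$$v=a+b,\qquad z'=(a',b')=(a+f(v),\,b+f(v)).$$
The *flip* $z\mapsto z'$ preserves $v$, so it is an involution. For $z\in(V^2)^n$ and $S\subseteq[n]$, let $z^S=(a^S,b^S)$ be the result of flipping the coordinates in $S$. The following functions are constructed explicitly in Appendix A.

**Lemma 4.** There are $f:V\to V$ and $s:V\to\mathbb F_2$ with these properties.

(i) The map $v\mapsto v+f(v)$ is a bijection.

(ii) For all $g_1,g_2,g_3:V\to[0,1]$,
$$\mathbb E_z\,g_1(a)g_2(a')g_3(b)\le(\mathbb Eg_1)(\mathbb Eg_2)(\mathbb Eg_3)+\lambda.$$

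(iii) For all $k$ and all complex functions $G_1,G_2$ on $V^k\times V^k$ of modulus at most one,
$$\big|\mathbb E_z(-1)^{\sum_ls(v_l)}\,G_1(a,a^{[k]})\,G_2(b,b^{[k]})\big|\le\lambda^k.$$

Let $\mathcal N_t$ be the channel on $1+r$ qubits which draws $u,v\in V$ independently and uniformly, and applies the Pauli operator
$$Z^{\,s(v)+u\cdot f(v)}\otimes X^vZ^u.\tag{5}$$
It completely depolarises the last $r$ qubits, and the error on them determines a phase flip on the first.

**Theorem 5.**

(i) For every $t$, $F^{\mathbf{BCA}}(\mathcal N_t,2)=1$. Moreover, $Q^\Omega(\mathcal N_t)=1$ for each of the five classes in (3).

(ii) Let $t\ge2^{35}$ and $\varepsilon_t=h_2(1536\,t^{-1/3})$. For all $n\ge t^{1/3}$ and all $K$,
$$F_2(\mathcal N_t,n,K)\le\frac{2^{n\varepsilon_t+3}}K+2^{1-n}.\tag{6}$$
The same bound holds for LOCC distillation from $n$ copies of the Choi state. In particular, $Q_2(\mathcal N_t)\le\varepsilon_t=O(t^{-1/3}\log t)$.

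**Corollary 6.** For every positive integer $j$ and every $\varepsilon>0$, there is a Pauli channel $\mathcal N$ with
$$F^{\mathbf{BCA}}(\mathcal N,2^j)=1,\qquad Q_2(\mathcal N)\le\varepsilon.$$
Its Bell-diagonal Choi state has $D_{\rm SEP}=j$ and $D_{\rm LOCC}\le\varepsilon$. Along a sequence of channels on $N\to\infty$ qubits, one can take $j=N^{1/4-o(1)}$ and $\varepsilon\to0$.

One cannot take $\varepsilon=0$. Any separable operation can be implemented by LOCC with positive probability, and a $K\times K$ state of fidelity above $1/K$ is distillable [13]. By Proposition 2, $Q^{\mathbf{SEP}}>0$ therefore implies $Q_2>0$.

*Proof of Theorem 5(i).* Define
$$|\psi_z\rangle=2^{-1/2}\big(|0,a\rangle|0,b\rangle+(-1)^{s(v)}|1,a'\rangle|1,b'\rangle\big).$$
Applying (5) to half of $|\phi\rangle$ gives $|V|^{-1/2}\sum_a(-1)^{u\cdot a}|\psi_{(a,a+v)}\rangle$. Averaging over $u$ and $v$, the Choi state is
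$$\nu=\mathbb E_z|\psi_z\rangle\langle\psi_z|.\tag{7}$$
Thus $\mathcal N_t$ has Kraus operators $|V|^{-1/2}D_zE_z^\dagger$, where
$$E_z=|0,a\rangle\langle0|+|1,a'\rangle\langle1|,\qquad D_z=|0,b\rangle\langle0|+(-1)^{s(v)}|1,b'\rangle\langle1|.$$

The four maps taking $z$ to $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$ are bijections of $V^2$. For the last two this follows from Lemma 4(i). Hence the *tiles* $\{(0,a),(1,a')\}\times\{(0,b),(1,b')\}$ partition the computational product basis, and
$$\sum_zE_zE_z^\dagger\otimes D_zD_z^\dagger=\mathbb 1.$$
The maps $\mathcal E_z(X)=E_zXE_z^\dagger$ and $\mathcal D_z(Y)=D_z^\dagger YD_z/|V|$ therefore form a consistent family, with $\rho$ maximally mixed and trace-preserving encoders.

The Kraus operators of $\sum_z\mathcal D_z\mathcal N_t\mathcal E_z$ are $|V|^{-1}D_z^\dagger D_yE_y^\dagger E_z$. These vanish for $y\ne z$, since distinct tiles are disjoint, and equal $\mathbb 1/|V|$ for $y=z$. Proposition 2 gives a perfect $\mathbf{BCA}$ code.

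For the upper bounds we use two results of [1]. First, $Q^{\mathbf{NS}}$ is the entanglement-assisted quantum capacity. For a Pauli channel this is the number of qubits minus half the error entropy [14], which here is $(r+1)-r=1$. Second, for a Pauli channel, $Q^{\mathbf{PPTp}}$ is the PPT-distillable entanglement of the Choi state. This is at most the logarithmic negativity [8], which is at most one by (7). The inclusions (3) finish the proof. ∎

Part (ii) is proved in the next section.

*Proof of Corollary 6.* Take $\mathcal N=\mathcal N_t^{\otimes j}$ with $t\ge2^{35}$ large enough that $j\varepsilon_t\le\varepsilon$. Use $j$ copies of the perfect code, and apply (6) with $jn$ in place of $n$. Measuring the tile and applying $E_z^\dagger\otimes D_z^\dagger$ is a separable operation which extracts an ebit from $\nu$. With the negativity bound, this gives $D_{\rm SEP}(\nu^{\otimes j})=j$. For the last claim, take $j=\lfloor t^{1/3}/\log^2t\rfloor$ and $N=j(12t+1)$. ∎

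## VII. An upper bound for two-way protocols

A separable measurement finds the tile in one step. In an LOCC protocol, Alice cannot learn $a'$ until Bob has said a good deal about $b$. Until he knows $b'$, however, what he says will distinguish $b$ from $b'$ and destroy the superposition in $\psi_z$. We show that this obstruction persists when many copies are processed together.

Let $\hat\nu$ be the separable state obtained by dephasing $\nu$ in the computational basis. As in [15, 11], we bound distillation by the ability of LOCC to distinguish the given state from a separable one.

**Proposition 7.** Let $t\ge2^{35}$ and $n\ge t^{1/3}$. The acceptance operator $\Pi$ of any LOCC test satisfies
$$\operatorname{Tr}\Pi\,\nu^{\otimes n}\le2^{n\varepsilon_t+2}\operatorname{Tr}\Pi\,\hat\nu^{\otimes n}+2^{1-n}.$$

*Proof of Theorem 5(ii).* Teleportation through $\nu$ implements $\mathcal N_t$. The output of a two-way protocol with $n$ uses, applied to half of $\phi$, can therefore be prepared by LOCC from $\nu^{\otimes n}$ [2].

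Follow any such preparation with this test. Apply $U\otimes\bar U$ for $U$ drawn from a finite unitary 2-design, measure both systems in the computational basis, and accept if the outcomes agree. The acceptance operator is $\phi+(\mathbb 1-\phi)/(K+1)$. So the test accepts with probability at least the fidelity, and it accepts a separable state with probability at most $2/(K+1)$. Proposition 7, applied to the combined procedure, gives (6). ∎

The proof of Proposition 7 uses the following classical statement, proved in Appendix B. It says that a protocol is exponentially unlikely to localise its input while remaining insensitive to all flips.

**Lemma 8.** Let $40\sqrt t\le\gamma\le t$, and let $\pi$ be a classical protocol with inputs $a,b\in V^k$. For each $T$, let $\mathcal L_T\subseteq(V^2)^k$ be closed under flips and contain at most a fraction $2^{-\gamma k}$ of all inputs. Then
$$\sum_T\mathbb E_z\,\mathbf 1[z\in\mathcal L_T]\min_{S\subseteq[k]}\pi(T|z^S)\le2^{-k\gamma^2/(2^{14}t)}.$$

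*Proof of Proposition 7.* Set
$$\delta=256\,t^{-1/3},\qquad k=\lceil\delta n\rceil,\qquad g=\delta t/4.$$
Our assumptions give $5k\le6\delta n\le n/2$, and $\varepsilon_t=h_2(6\delta)$.

### A. Expanding the acceptance probability

Each transcript $T$ of the test has a product POVM element. Write it as $\pi(T)\Lambda_T\otimes\Gamma_T$, where $\Lambda_T$ and $\Gamma_T$ are positive with normalised trace one. For $a,b\in V^n$, put
$$\alpha_T(a)=2^{-n}\sum_{i\in\{0,1\}^n}\langle i,a|\Lambda_T|i,a\rangle,$$
and define $\beta_T(b)$ from $\Gamma_T$ in the same way. Then (1) describes a classical protocol. In it, Alice and Bob run the test on $|i,a\rangle$ and $|i',b\rangle$, choosing $i$ and $i'$ privately at random.

Let $i^S$ be $i$ with the bits in $S$ changed. Expanding (7), and using that flips preserve $v$ and the uniform law, gives
$$\operatorname{Tr}\Pi\,\nu^{\otimes n}=\sum_{T\text{ accepted}}\ \sum_{i,S}\mathbb E_z\,c(T,i,z,S),\tag{8}$$
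where
$$c(T,i,z,S)=2^{-n}\pi(T)(-1)^{\sum_{l\in S}s(v_l)}\langle i^S,a^S|\Lambda_T|i,a\rangle\langle i^S,b^S|\Gamma_T|i,b\rangle.$$
The terms $w(T,i,z):=c(T,i,z,\emptyset)$ are nonnegative, and their contribution to (8) is $\operatorname{Tr}\Pi\,\hat\nu^{\otimes n}$. Positivity of $\Lambda_T$ and $\Gamma_T$ gives
$$|c(T,i,z,S)|^2\le w(T,i,z)\,w(T,i^S,z^S),\qquad w(T,i,z)\le2^n\pi(T|z).\tag{9}$$

We next identify the coordinates about which a transcript says a great deal, adapting a device from [16]. For $I\subseteq[n]$, let $\alpha_{T,I}(a)$ be the average of $\alpha_T$ over the coordinates outside $I$. Let $I_T(a)$ maximise $2^{-g|I|}\alpha_{T,I}(a)$, with ties broken by a fixed rule. For $I=I_T(a)$, comparison with the sets $[n]$, $I\setminus J$ and $\emptyset$ gives
$$\alpha_T(a)\le2^{gn}\alpha_{T,I}(a),\tag{10}$$
$$\alpha_{T,I}(a)\ge2^{g|J|}\alpha_{T,I\setminus J}(a)>0\qquad\text{for all }J\subseteq I.\tag{11}$$
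Define $\beta_{T,I}$ and $\tilde I_T(b)$ similarly.

Call $(T,z,S)$ *hidden* if at least $k$ elements of $S$ lie outside
$$I_T(a)\cup I_T(a^S)\cup\tilde I_T(b)\cup\tilde I_T(b^S).\tag{12}$$
Otherwise call it *exposed*.

### B. The hidden terms nearly cancel

Fix $T$, $i$, $S$ and values $I_1,\dots,I_4$ of the four sets in (12), such that $J=S\setminus(I_1\cup\dots\cup I_4)$ has at least $k$ elements. Fix also the coordinates of $z$ outside $J$. Then
$$\langle i^S,a^S|\Lambda_T|i,a\rangle\ \mathbf 1[I_T(a)=I_1,\ I_T(a^S)=I_2]$$
is a function of $(a_J,a^S_J)$ alone. By (10), its modulus is at most
$$2^{n+gn}\sqrt{\alpha_{T,I_1}(a)\,\alpha_{T,I_2}(a^S)},$$
and this bound does not depend on $z_J$. The same holds on Bob's side.

By Lemma 4(iii), the average of these terms over $z_J$ has modulus at most
$$2^{n+2gn}\lambda^k\,\pi(T)\sqrt{\alpha_{T,I_1}(a)\beta_{T,I_3}(b)\cdot\alpha_{T,I_2}(a^S)\beta_{T,I_4}(b^S)}.$$
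Both $z$ and $z^S$ are uniform, so the square root has mean at most one by Cauchy–Schwarz. There are $4^n$ choices of $(i,S)$ and at most $16^n$ choices of the four sets. The hidden terms therefore contribute to (8) a quantity of modulus at most
$$2^{7n+2gn}\lambda^k\le2^{n(7+3\delta-\delta t/2)}\le2^{-n}.\tag{13}$$

### C. Most inputs have few exposed terms

Abbreviate $w=w(T,i,z)$ and $w^S=w(T,i^S,z^S)$. Let $\mathcal F(T,i,z)$ be the family of sets $S$ for which $(T,z,S)$ is exposed and $w^S\ge4^{-n}w$.

Being exposed is invariant under the involution $(i,z)\mapsto(i^S,z^S)$. At the price of a factor two, we may therefore sum the bound $\sqrt{ww^S}$ from (9) only over terms with $w^S\le w$. Those with $S\in\mathcal F$ are at most $w$ each. The others are at most $2^{-n}w$ each. Hence the exposed terms contribute at most
$$2\sum_{T\text{ accepted}}\sum_i\mathbb E_z\,(1+|\mathcal F|)\,w.\tag{14}$$

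Call $(T,i,z)$ *exceptional* if $|\mathcal F|>2^{n\varepsilon_t}$. The other triples contribute at most $2^{n\varepsilon_t+2}\operatorname{Tr}\Pi\,\hat\nu^{\otimes n}$ to (14). It remains to bound the exceptional ones.

Since $\sum_{l<5k}\binom nl\le2^{n\varepsilon_t}$, an exceptional family shatters a set $J_0$ of size $5k$. Some member of $\mathcal F$ contains $J_0$. That member is exposed, so more than $4k$ elements of $J_0$ lie in the union (12), and one of the four sets contains $k$ of them. We obtain a set $J$ of size $k$ such that:

(a) $\mathcal F$ shatters $J$;

(b) $J\subseteq I_T(a^S)$ or $J\subseteq\tilde I_T(b^S)$ for some $S\subseteq[n]$.

Now fix any $J$ of size $k$, and fix the coordinates of $z$ outside $J$. Let $\mathcal L_T$ be the set of $z_J$ for which (b) holds. It is closed under flips.

To bound its size, fix $S$ and $I\supseteq J$. The mean of $\alpha_{T,I}(a^S)$ over $z_J$ is $\alpha_{T,I\setminus J}(a^S)$, which is a constant. By (11) and Markov's inequality, $I_T(a^S)=I$ for at most a fraction $2^{-gk}$ of the $z_J$. Summing over $S$, $I$ and the two parties, the density of $\mathcal L_T$ is at most
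$$2\cdot4^n\,2^{-gk}\le2^{-gk/2},$$
where we used $n\le k/\delta$ and $g\ge6/\delta$.

Define a classical protocol $\pi_J$ with inputs $a_J,b_J$ as follows. Alice and Bob privately choose uniform subsets $S_1,S_2$ of $[n]\setminus J$, and run $\pi$ on $a^{S_1}$ and $b^{S_2}$. They can do this because $z$ is fixed outside $J$. For every $S\subseteq[n]$,
$$\pi(T|z^S)\le4^n\,\pi_J(T|z_J^{S\cap J}).$$
When (a) holds, this inequality, (9) and the definition of $\mathcal F$ give
$$w\le32^n\min_{S\subseteq J}\pi_J(T|z_J^S).$$

Apply Lemma 8 to $\pi_J$ and $\mathcal L_T$ with $\gamma=g/2=32t^{2/3}$, which lies in the required range. The exponent is
$$\frac{k\gamma^2}{2^{14}t}\ge\frac{\delta^3t}{2^{20}}\,n=16n.$$
Average over the coordinates outside $J$, and sum over the at most $4^n$ choices of $(i,J)$. This gives
$$\sum_{T,i}\mathbb E_z\,w\,\mathbf 1[(T,i,z)\text{ exceptional}]\le4^n\,32^n\,2^{-16n}=2^{-9n}.$$
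Since $|\mathcal F|\le2^n$, the exceptional triples contribute at most $2^{2-8n}\le2^{-n}$ to (14). Together with (13), this proves Proposition 7. ∎

## VIII. Conclusion

Requiring a code to be an LOCC operation is very different from assisting a channel by LOCC. The first requirement gives exactly the fidelities of separable distillation. Even with a single backward message, a code can send arbitrarily many qubits per use of a channel whose two-way capacity is arbitrarily small.

This limits how far the relaxations of [1] can be improved. Replacing the PPT constraint by separability, or by any condition that all non-signalling LOCC operations satisfy, still allows rate one over $\mathcal N_t$. Likewise, any upper bound on distillable entanglement which is valid for separable operations is at least $j$ on the states of Corollary 6, whose distillable entanglement is at most $\varepsilon$.

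We have not optimised the constants, and (6) gives no information in small dimensions. We do not know whether $Q_2(\mathcal N_t)$ decays exponentially in $t$, or whether $j$ can be proportional to $N$ in Corollary 6. It would also be interesting to determine whether the forward message in Proposition 2 ever increases the capacity.

## Appendix A: The shift and sign functions

We prove Lemma 4 by combining the small-bias construction of [17] with a two-round Feistel network.

Let $q=2^t$, and identify $\mathbb F_{q^3}$ with $\mathbb F_q^3$ as a vector space. For $x=(x_1,x_2)\in W:=\mathbb F_{q^3}^2$, write the product $x_1x_2$ as $(p_1,p_2,p_3)$. Define
$$\eta(x)=(p_1,p_2),\qquad s_0(x)=\operatorname{tr}p_3,\qquad e(x)=(p_2,p_2p_1,\dots,p_2p_1^5)\in\mathbb F_q^6\cong W,$$
where $\operatorname{tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$. A dot denotes the binary inner product.

Let $\chi$ be a nontrivial additive character of $\mathbb F_{q^3}$. For any $\xi$, the average of $\chi(x_1x_2)(-1)^{\xi\cdot x}$ has modulus $q^{-3}$, since the average over $x_1$ vanishes for all but one $x_2$. Expanding an indicator in characters gives, for $p\in\mathbb F_q^2$ and $c\in\mathbb F_2$,
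$$\Big|\mathbb E_x\mathbf 1[\eta(x)=p](-1)^{\xi\cdot x+cs_0(x)}-q^{-2}\,\mathbf 1[\xi=0,\ c=0]\Big|\le q^{-3}.\tag{A1}$$

For $\xi\ne0$, the bit $\xi\cdot e(x)$ is the trace of $p_2$ times a nonzero polynomial in $p_1$ of degree at most five. Its bias would be at most $5/q$ if $\eta(x)$ were uniform. By (A1), the law of $\eta(x)$ is within $1/q$ of uniform in $\ell_1$ norm. Hence $|\mathbb E_x(-1)^{\xi\cdot e(x)}|\le6/q$.

Identify $V$ with $W^2$. For $v=(v_1,v_2)$, put $y=v_1+e(v_2)$ and define
$$f(v)=(e(v_2),e(y)),\qquad s(v)=s_0(v_2),\qquad\ell(v)=(\eta(v_2),\eta(y)).$$
Then $v+f(v)=(y,v_2+e(y))$ determines $v$, which proves (i).

For uniform $v$, the variables $y$ and $v_2$ are independent and uniform. Thus
$$|\mathbb E_v(-1)^{\xi\cdot f(v)}|\le6/q\qquad\text{for }\xi\ne0.\tag{A2}$$
The label $\ell(v)$ takes at most $q^4$ values. On each of its level sets, $f$ is a constant $f_\ell$, and $v$ differs from $(y,v_2)$ by a constant. Applying (A1) to $y$ and to $v_2$ gives
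$$\big|\mathbb E_v\mathbf 1[\ell(v)=\ell](-1)^{\xi\cdot v+cs(v)}\big|\le2q^{-5}\qquad\text{for }(\xi,c)\ne(0,0).\tag{A3}$$

For (ii), split the expectation according to the label:
$$\sum_\ell\mathbb E_a\,g_1(a)\,g_2(a+f_\ell)\ \mathbb E_v\mathbf 1[\ell(v)=\ell]\,g_3(a+v).$$
By (A3) and Parseval's identity, the inner average differs from $\Pr[\ell(v)=\ell]\,\mathbb Eg_3$ by a function of $a$ with $L^2$ norm at most $2q^{-5}$. The sum is therefore at most $(\mathbb Eg_3)\,\mathbb E_{a,v}g_1(a)g_2(a+f(v))+2/q$. By (A2) and Parseval's identity, the remaining expectation is at most $(\mathbb Eg_1)(\mathbb Eg_2)+6/q$. This proves (ii), since $\lambda=8/q$.

For (iii), fix all $k$ labels. The corresponding part of the expectation has the form $\mathbb E_{a,v}\,\tilde G_1(a)\tilde G_2(a+v)\theta(v)$, where $|\tilde G_1|,|\tilde G_2|\le1$ and $\theta$ is the signed indicator of those labels. Its modulus is at most the largest Fourier coefficient of $\theta$, which is at most $(2q^{-5})^k$ by (A3) with $c=1$. Summing over labels gives $(2/q)^k\le\lambda^k$. ∎

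## Appendix B: A direct product theorem for classical protocols

We first treat one coordinate. Stopping a protocol when it first becomes informative is an idea used in [5, 18]. Here each input value has its own stopping time.

**Lemma 9.** Let $\pi$ be a classical protocol with inputs in $V$. Let $L>1$ satisfy $64\lambda L^3\le2$, and let $\mathcal H$ be the set of $(T,z)$ for which one of $\alpha_T(a),\alpha_T(a'),\beta_T(b),\beta_T(b')$ is at least $L$. Then
$$\sum_T\mathbb E_z\,\mathbf 1_{\mathcal H}\min\{\pi(T|z),\pi(T|z')\}\le16/L.$$

*Proof.* Generate $T$ from its marginal law, message by message, using binary choices. We may arrange that both outcomes of every choice have probability at least $1/4$. Indeed, a choice with probabilities $(p,1-p)$, where $0<p<1/4$, can be replaced by a fair coin. One side selects the likely outcome, and the other leads to a choice with probabilities $(2p,1-2p)$. Finitely many repetitions suffice.

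Let $\alpha_j,\beta_j$ be the conditional expectations of $\alpha_T,\beta_T$ after $j$ choices. They have mean one over $V$, and each value grows by at most a factor four per step. Only the speaker's density changes during a message, so every product $\alpha_j(a)\beta_j(b)$ is a martingale.

Let $\tau_a$ be the first time at which $\alpha_j(a)\ge L$, or the final time if there is none. Put $\hat\alpha_j(a)=\alpha_{\min(j,\tau_a)}(a)$, and define $\hat\beta_j(b)$ likewise. These are bounded by $4L$, and the products $\hat\alpha_j(a)\hat\beta_j(b)$ are again martingales. We omit $j$ for their final values.

Fix $z$, and let $\tau$ be the earliest of the stopping times for $a,a',b,b'$. On $\mathcal H$, one of the four densities is at least $L$ at time $\tau$. Consider the event $\mathcal H_1=\{\alpha_\tau(a)\ge L\}$. Stopped and unstopped densities agree at $\tau$, so optional stopping gives
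$$\mathbb E_T\,\mathbf 1_{\mathcal H_1}\alpha_T(a')\beta_T(b')=\mathbb E_T\,\mathbf 1_{\mathcal H_1}\hat\alpha(a')\hat\beta(b')\le L^{-1}\,\mathbb E_T\,\hat\alpha(a)\hat\alpha(a')\hat\beta(b').\tag{B1}$$
Here $\mathbb E_T$ averages over all the choices. By (1), the left side bounds the contribution of $\mathcal H_1$.

The triple $(a',a,b')$ has the same law as $(a,a',b)$. By Lemma 4(ii), the average of (B1) over $z$ is at most
$$L^{-1}\big(\mathbb E\,\hat\alpha(x)\hat\alpha(\tilde x)\hat\beta(y)+64\lambda L^3\big),$$
where $x,\tilde x,y$ are independent and uniform. By symmetry and optional stopping at $\tau_x$,
$$\begin{aligned}\mathbb E\,\hat\alpha(x)\hat\alpha(\tilde x)\hat\beta(y)&\le2\,\mathbb E\,\mathbf 1[\tau_x\le\tau_{\tilde x}]\,\hat\alpha_{\tau_x}(x)\,\alpha_{\tau_x}(\tilde x)\,\hat\beta_{\tau_x}(y)\\&\le2\,\mathbb E\,\hat\alpha_{\tau_x}(x)\hat\beta_{\tau_x}(y)=2.\end{aligned}$$
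In the second step we dropped the indicator and averaged over $\tilde x$. So $\mathcal H_1$ contributes at most $4/L$. The other three events are handled by exchanging $z$ with $z'$, or Alice with Bob. ∎

*Proof of Lemma 8.* We begin by putting Lemma 9 in entropic form. Take $L=2^{\gamma/4}$. The hypotheses imply $t\ge1600$, so $64\lambda L^3\le2^{9-t/4}\le2$ and $\log L\ge10$.

Let $\pi_1$ be a protocol on one coordinate. Let $P_1$ be any law of $(T,z)$ invariant under the flip, and put $\Delta=D(P_1\|\pi_1)$. The measure $\mu(T,z)=\sqrt{\pi_1(T,z)\pi_1(T,z')}$ has mass at most one, and invariance gives $\Delta=D(P_1\|\mu)$. Lemma 9 and Cauchy–Schwarz give $\mu(\mathcal H)\le\sqrt{32/L}\le2^{-\gamma/16}$. By the log-sum inequality, $P_1(\mathcal H)\le16(\Delta+1)/\gamma$.

The product $\alpha_T(a)\beta_T(b)$ is at most $2^{2r}$ everywhere, and at most $L^2$ outside $\mathcal H$. Therefore
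$$2r-H_{P_1}(z|T)\le\Delta+\mathbb E_{P_1}\log\big(\alpha_T(a)\beta_T(b)\big)\le\Delta+\frac\gamma2+\frac{32r}\gamma(\Delta+1).\tag{B2}$$

Now let $2^{-\kappa}$ be the sum in Lemma 8, which we may assume is positive. Define the probability law
$$P(T,z)=2^\kappa\,|V|^{-2k}\,\mathbf 1[z\in\mathcal L_T]\min_S\pi(T|z^S).$$
It is invariant under the flip of each coordinate, and it satisfies $D(P\|\pi)\le\kappa$ and $H(z|T)\le k(2r-\gamma)$. From here on, entropies refer to $P$. Under $\pi$ the inputs are independent given $T$, so $I(a:b|T)\le\kappa$. Hence
$$H(a|T)+H(b|T)\le k(2r-\gamma)+\kappa.\tag{B3}$$

We extract one coordinate by conditioning on overlapping random sets, following the method of Braverman, Rao, Weinstein and Yehudayoff [19]. Choose $p,p'$ independently and uniformly from $[1/2,1]$. Put each element of $[k]$ into $\mathcal X$ with probability $p$, and independently into $\mathcal Y$ with probability $p'$. For $l\in[k]$, let $R=(a_{\mathcal X\setminus l},b_{\mathcal Y\setminus l})$.

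Given $R$, let $P_1$ be the conditional law of $(T,z_l)$. It is flip-invariant. Let $\pi_1$ be the protocol in which Alice draws her messages from $P(T_j|a_l,R,T_{<j})$ and Bob draws his from $P(T_j|b_l,R,T_{<j})$, with arbitrary choices where these are undefined. By the chain rule and $H(z_l|R)\ge H(b_l|a_l,R)+H(a_l|b_l,R)$, the mean of $\Delta$ over the values of $R$ is at most $\Delta^A_l+\Delta^B_l$, where
$$\Delta^A_l=r-H(b_l|a_l,R)+\sum_{j\text{ Alice's}}I(T_j:b_l\,|\,a_l,R,T_{<j}),$$
and $\Delta^B_l$ is the same expression with the parties exchanged.

To bound these quantities, define
$$\Phi(\mathcal X,\mathcal Y)=r|\mathcal Y|-H(b_{\mathcal Y}|a_{\mathcal X})+\sum_{j\text{ Alice's}}I(T_j:b_{\mathcal Y}\,|\,a_{\mathcal X},T_{<j}).$$
This is nonnegative and nondecreasing in $\mathcal Y$. Under $\pi$, the input $b$ is uniform given $a_{\mathcal X}$, and Alice's message $T_j$ is independent of $b$ given $(a_{\mathcal X},T_{<j})$. The chain rule for the relative entropy of the marginals on $(a_{\mathcal X},b,T)$ therefore gives $\Phi(\mathcal X,[k])\le\kappa$.

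We have $\Delta_l^A=\Phi(\mathcal X\cup l,\mathcal Y\cup l)-\Phi(\mathcal X\cup l,\mathcal Y\setminus l)$. Since $l\in\mathcal X$ with probability at least $1/2$, for fixed $p,p'$ this gives
$$\sum_l\mathbb E\,\Delta^A_l\le2\sum_l\mathbb E\big[\Phi(\mathcal X,\mathcal Y\cup l)-\Phi(\mathcal X,\mathcal Y\setminus l)\big]=2\,\frac{\partial}{\partial p'}\mathbb E\,\Phi(\mathcal X,\mathcal Y).$$
Averaging over $p'$ bounds the right side by $4\kappa$. The same holds for Bob. So, for uniform $l$, the overall mean of $\Delta$ is at most $8\kappa/k$.

Next, $H(z_l|T,R)\le H(a_l|T,a_{\mathcal X\setminus l})+H(b_l|T,b_{\mathcal Y\setminus l})$. For fixed $p$,
$$\sum_l\mathbb E\,H(a_l|T,a_{\mathcal X\setminus l})=\frac{d}{dp}\,\mathbb E\,H(a_{\mathcal X}|T).$$
This is nonincreasing in $p$, and its integral over $[0,1]$ is $H(a|T)$. Its mean over $[1/2,1]$ is therefore at most $H(a|T)$. Together with the corresponding bound for $b$ and (B3), this shows that $2r-H(z_l|T,R)$ has mean at least $\gamma-\kappa/k$.

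Averaging (B2) now yields
$$\gamma-\frac\kappa k\le\frac{8\kappa}k+\frac\gamma2+\frac{32r}\gamma\Big(\frac{8\kappa}k+1\Big).$$
The hypotheses give $32r/\gamma\le\gamma/4$ and $r/\gamma\ge12$. Hence $\gamma/4\le257\,(r/\gamma)(\kappa/k)$. Since $r=12t$, it follows that $\kappa\ge k\gamma^2/(2^{14}t)$. ∎

## References

[1] D. Leung and W. Matthews, "On the power of PPT-preserving and non-signalling codes," arXiv:1406.7142.

[2] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, "Mixed-state entanglement and quantum error correction," Phys. Rev. A 54, 3824 (1996).

[3] T. Eggeling, D. Schlingemann and R. F. Werner, "Semicausal operations are semilocalizable," Europhys. Lett. 57, 782 (2002).

[4] S. Akibue, M. Owari, G. Kato and M. Murao, "Entanglement-assisted classical communication can simulate classical communication without causal order," arXiv:1602.08835.

[5] C. H. Bennett et al., "Quantum nonlocality without entanglement," Phys. Rev. A 59, 1070 (1999).

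[6] E. Chitambar, D. Leung, L. Mančinska, M. Ozols and A. Winter, "Everything you always wanted to know about LOCC (but were afraid to ask)," Commun. Math. Phys. 328, 303 (2014).

[7] G. Aubrun and C. Lancien, "Locally restricted measurements on a multipartite quantum system: data hiding is generic," arXiv:1406.1959.

[8] E. M. Rains, "A semidefinite program for distillable entanglement," IEEE Trans. Inf. Theory 47, 2921 (2001).

[9] L. Lami, "On PPT entanglement distillation," arXiv:2610.12454.

[10] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, "Secure key from bound entanglement," Phys. Rev. Lett. 94, 160502 (2005).

[11] M. Christandl and R. Ferrara, "Private states, quantum data hiding and the swapping of perfect secrecy," arXiv:1609.04696.

[12] N. Sauer, J. Combin. Theory A 13, 145 (1972); S. Shelah, Pacific J. Math. 41, 247 (1972).

[13] M. Horodecki and P. Horodecki, "Reduction criterion of separability and limits for a class of distillation protocols," Phys. Rev. A 59, 4206 (1999).

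[14] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," IEEE Trans. Inf. Theory 48, 2637 (2002).

[15] K. Li and A. Winter, "Relative entropy and squashed entanglement," Commun. Math. Phys. 326, 63 (2014).

[16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," SIAM J. Comput. 45, 1835 (2016).

[17] N. Alon, O. Goldreich, J. Håstad and R. Peralta, "Simple constructions of almost k-wise independent random variables," Random Struct. Algorithms 3, 289 (1992).

[18] M. Kleinmann, H. Kampermann and D. Bruß, "Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm," Phys. Rev. A 84, 042326 (2011).

[19] M. Braverman, A. Rao, O. Weinstein and A. Yehudayoff, "Direct products in communication complexity," Proc. FOCS 2013.
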